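# The asynchronous dual ascent can be tuned locally, but not linearly

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distributed dual ascent tolerates bounded delays if all the agents divide their step sizes by the worst delay in the network. We ask whether agent $i$ can use instead a bound $Q_i$ that only concerns its own exchanges with its neighbors. The obvious choice, a step proportional to $1/Q_i$, can diverge however small the proportionality constant is. We determine what must replace it: $1/Q_i^2$ in general, $1/Q_i^{(1+\sqrt{17})/4}$ if messages are used in the order in which they were sent, and $1/(Q_i\log Q_i)$ if, in addition, the local clocks are steady. These rules guarantee convergence for nonsmooth strongly convex costs with convex coupling constraints. The first and the third are optimal up to constant factors, and the second has the optimal exponent.

## I. Introduction

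Asynchronous algorithms are meant to prevent the slow members of a network from holding back the fast ones. This purpose is partly defeated when the step sizes depend on a global delay bound. One bad link then slows down every agent, and every agent must know about that link. In this paper we study how far this dependence can be removed from the distributed dual ascent.

*Literature review:* Bianchi, Ananduta and Grammatico [1] prove that the dual ascent converges in the partially asynchronous model of [2, §7], extending a result of Low and Lapsley [3]. Their step sizes are local except for one factor $1/Q$, where $Q$ bounds all the delays and update intervals. Global bounds are also used in [4], [5].

For block coordinate descent, Ubl and Hale [6] show that local bounds suffice, with inverse step sizes that are linear in the delays on each agent's own links. The dual ascent, however, has two layers of delays [1]: multipliers interact only through the primal variables of intermediate agents. Pairwise estimates as in [6] therefore make the step of a constraint depend on the delays of all the constraints that share a variable with it. A dependence of this kind appears in the randomized method of [7]. In congestion control, scaling each gain by its own round-trip time gives local stability under constant delays [8]–[10]. All these results suggest that a step of order $1/Q_i$ should work.

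*Contributions:* We show that it does not, and we find the growth of the inverse step size that is needed.

| | arbitrary clocks | steady clocks |
|---|---|---|
| arbitrary message order | $Q_i^2$ | $Q_i^2$ |
| ordered messages | $Q_i^{(1+\sqrt{17})/4}$ | $Q_i\log Q_i$ |

Sufficiency holds for the whole problem class of [1], while the counterexamples are quadratic programs on trees. The quadratic rule follows from the usual ascent argument. The other two require a new estimate on the fractional-order regularity in time of the primal sequence.

This estimate borrows the positivity of monotone maps that underlies Zames–Falb multipliers [11], and the use of the Hilbert transform for parabolic equations [12]. One counterexample is inspired by the stepwise charging of capacitors [13]. Another uses the logarithmic growth of triangular truncation [14], which is known to affect Gauss–Seidel iterations [15].

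*Notation:* $\mathbb N$ includes $0$, and time intervals consist of integers. For a sequence $u$, we set $u'(k):=u(k+1)-u(k)$ and $\|u\|_2^2:=\sum_k\|u(k)\|^2$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.

## II. Problem setup and mathematical background

Finitely many agents communicate over an undirected graph. The set $\mathcal N_i$ contains $i$ and its neighbors. The problem is

$$
\min_x\ \sum_i f_i(x_i)\quad\text{s.t.}\quad \sum_{j\in\mathcal N_i}g_{ij}(x_j)\ \trianglelefteq\ 0\quad\forall i, \tag{1}
$$

where each component of $\trianglelefteq$ is either $\le$ or $=$. Agent $i$ keeps a multiplier $y_i\in\Omega_i$, where $\Omega_i$ has a factor $\mathbb R_{\ge0}$ for each inequality and a factor $\mathbb R$ for each equality. An agent may have no variable or no constraint. We adopt the hypotheses of [1].

**Assumption 1.**

1. Each $f_i$ is proper, closed and $\rho_i$-strongly convex, with $\rho_i>0$.
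2. Each $g_{ij}$ is componentwise convex and $\theta_{ij}$-Lipschitz on $\operatorname{dom}f_j$, with $\theta_{ij}>0$.
3. Some feasible point in the interior of $\prod_i\operatorname{dom}f_i$ satisfies all the inequalities strictly.
4. The equality components are affine, and their overall matrix has full row rank. □

For $z=(z_i)_{i\in\mathcal N_j}$ with $z_i\in\Omega_i$, let

$$
q_j(z):=\min_{x_j}\ f_j(x_j)+\sum_{i\in\mathcal N_j}\langle g_{ij}(x_j),z_i\rangle,
$$

and let $\hat x_j(z)$ be the minimizer. We also evaluate these maps at full vectors $y\in\Omega:=\prod_i\Omega_i$. The dual function is $q:=\sum_jq_j$. Under Assumption 1, problem (1) has a unique solution $x^\star$, and $q$ is bounded above with bounded superlevel sets in $\Omega$ [1, §II].

Adding the strong convexity inequalities at $x_j=\hat x_j(z)$ and $\tilde x_j=\hat x_j(\tilde z)$ gives

$$
\rho_j\|x_j-\tilde x_j\|^2\le-\sum_{i\in\mathcal N_j}\langle g_{ij}(x_j)-g_{ij}(\tilde x_j),\,z_i-\tilde z_i\rangle, \tag{2}
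$$

and hence

$$
\rho_j\|x_j-\tilde x_j\|\le\sum_{i\in\mathcal N_j}\theta_{ij}\|z_i-\tilde z_i\|. \tag{3}
$$

We also need two classical facts about $\ell^2(\mathbb Z)$; see [16].

- *Hilbert's inequality:* the matrix with entries $1/(k-s-\frac12)$ has norm $\pi$. Indeed, its symbol has constant modulus $\pi$.
- *Maximal inequality:* if $c_p^*$ is the supremum of the averages of $|c|$ over the intervals containing $p$, then $\|c^*\|_2\lesssim\|c\|_2$.

### A. Asynchronous distributed dual ascent

A *schedule* consists of sets of update times $T_i\subseteq\mathbb N$ and of integers $0\le\tau_{ij}^k\le k$, for $k\in T_i$ and $j\in\mathcal N_i$.

**Algorithm 1** ([1]). Set $y_i(0)=0$ and $x_i(0)=\arg\min f_i$. For $k\in T_i$, let

$$
\begin{aligned}
x_i(k+1)&=\hat x_i\big((y_j(\tau_{ij}^k))_{j\in\mathcal N_i}\big),\\
y_i(k+1)&=\operatorname{proj}_{\Omega_i}\big(y_i(k)+\gamma_i r_i(k)\big),\qquad r_i(k):=\sum_{j\in\mathcal N_i}g_{ij}(x_j(\tau_{ij}^k)).
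\end{aligned}
$$

For $k\notin T_i$, both variables keep their values.

The projection inequality gives

$$
\langle r_i(k),y_i'(k)\rangle\ge\gamma_i^{-1}\|y_i'(k)\|^2\qquad\forall k\in T_i. \tag{4}
$$

## III. Dual ascent with local step sizes

We replace the global asynchronism bound by one bound per agent.

**Assumption 2** (Local asynchronism). For each $i$ there is an integer $Q_i\ge1$ such that, for all $j\in\mathcal N_i$:

1. any $Q_i$ consecutive instants contain an element of $T_j$;
2. $\tau_{ij}^k\ge k-Q_i$ for $k\in T_i$, and $\tau_{ji}^k\ge k-Q_i$ for $k\in T_j$. □

Thus $Q_i$ bounds each stage of a round trip that starts at agent $i$. It says nothing about the other links of its neighbors. We call a schedule

- *ordered* if $k\mapsto\tau_{ij}^k$ is nondecreasing on $T_i$, for all $i$ and $j\in\mathcal N_i$;
- *steady* if, for each $i$, there is $B_i\le Q_i$ such that any $Q_i$ consecutive instants contain between $B_i/2$ and $B_i$ elements of $T_i$.

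**Remark 1.** Order can be enforced by numbering the messages and discarding those that have been overtaken. Periodic clocks are steady, whatever their periods. Neither property requires constant delays or reliable links. □

Let

$$
\kappa_i:=\sum_{j\in\mathcal N_i}\frac{\theta_{ij}\vartheta_j}{\rho_j},\qquad \vartheta_j:=\sum_{l\in\mathcal N_j}\theta_{lj},\qquad \alpha:=\frac{1+\sqrt{17}}4\approx1.281 .
$$

The constant $\kappa_i$ depends only on data held in $\mathcal N_i$, and is at most the constant $\xi_i$ of [1, Th. 1].

**Theorem 1.** There is an absolute constant $C$ such that, under Assumptions 1–2, Algorithm 1 satisfies $x(k)\to x^\star$ in each of the following cases:

- (i) $\gamma_i^{-1}\ge C\kappa_iQ_i^2$ for all $i$;
- (ii) the schedule is ordered, and $\gamma_i^{-1}\ge C\kappa_iQ_i^{\alpha}$ for all $i$;
- (iii) the schedule is ordered and steady, and $\gamma_i^{-1}\ge C\kappa_iB_i(1+\ln Q_i)$ for all $i$. □

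To state the converse, call a positive function $\psi$ *safe* for a class of schedules if the conditions $\gamma_i^{-1}\ge\kappa_i\psi(Q_i)$ imply $x(k)\to x^\star$, for all problems and all schedules in the class that satisfy Assumptions 1–2.

**Theorem 2.**

- (i) If $\psi$ is safe for steady schedules, then $\liminf_{Q\to\infty}\psi(Q)/Q^2>0$.
- (ii) If $\tilde\alpha<\alpha$, then no multiple of $Q^{\tilde\alpha}$ is safe for ordered schedules.
- (iii) If $\psi$ is safe for ordered steady schedules, then $\liminf_{Q\to\infty}\psi(Q)/(Q\ln Q)>0$. □

**Remark 2.** Suppose that a few agents have $Q_i=Q$ and the others have $Q_i=O(1)$. The rule in [1] divides all the steps by $Q$. Theorem 1(iii) leaves the steps of the fast agents independent of $Q$, even if they share variables with the slow ones, and costs the slow agents at most an extra logarithm. Moreover, $B_i$ counts the agent's own updates, so the resolution of the time index enters only through that logarithm. □

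## IV. Convergence analysis

Our plan is to follow the dual function at the outdated multipliers that the agents actually hold. The resulting error involves the oscillation of the primal variables during a round trip, which we control through (2).

For a horizon $K$, let $D_i:=\gamma_i^{-1}\sum_{k<K}\|y_i'(k)\|^2$ and $D:=\sum_iD_i$. The first lemma is essentially the closing argument of [1].

**Lemma 1.** If

$$
q(y(K))-q(y(0))\ge D/2 \tag{5}
$$

for all the multiples $K$ of some positive integer, then $x(k)\to x^\star$.

*Proof.* Since $q$ is bounded above, $y'(k)\to0$. The sequence $y$ is bounded along the given multiples, and hence bounded. Consider any subsequence with $y(k_l)\to\tilde y$. Then $y(k_l+s)\to\tilde y$ for each fixed integer $s$, so $x(k_l+s)\to\hat x(\tilde y)$ by (3) and Assumption 2. Passing to the limit in the first update of agent $i$ after $k_l$ gives

$$
\tilde y_i=\operatorname{proj}_{\Omega_i}\Big(\tilde y_i+\gamma_i\sum_jg_{ij}(\hat x_j(\tilde y))\Big).
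$$

Thus $\hat x(\tilde y)$ is feasible and complementary to $\tilde y$, so it equals $x^\star$. Every subsequence has a further subsequence of this kind. ∎

Let $\sigma_{ij}(k):=\tau_{ji}^{t}$, where $t$ is the last element of $T_j$ smaller than $k$, and let $\sigma_{ij}(k):=0$ if there is none. Then $z_{ij}(k):=y_i(\sigma_{ij}(k))$ is the copy of $y_i$ from which $x_j(k)$ was computed. With $z_j:=(z_{ij})_{i\in\mathcal N_j}$,

$$
x_j(k)=\hat x_j(z_j(k)),\qquad k-2Q_i\le\sigma_{ij}(k)\le k. \tag{6}
$$

The next three lemmas concern cases (ii) and (iii), in which $\sigma_{ij}$ is nondecreasing. We treat these cases together, with the following parameters.

- In case (ii), let $a:=\alpha-1$, $B_i:=\nu_i:=Q_i$ and $\lambda_i:=Q_i^a$. Let $\Lambda_i$ be the least multiple of $Q_i$ that is at least $Q_i^{1/(2a)}$.
- In case (iii), let $a:=0$, $\nu_i:=2$, $\lambda_i:=1+\ln Q_i$ and $\Lambda_i:=Q_i$.

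Set $\beta_i:=\gamma_iB_i$. In both cases, agent $i$ updates between $B_i/\nu_i$ and $B_i$ times in any $Q_i$ consecutive instants, the step size condition reads $\kappa_i\lambda_i\beta_i\le1/C$, and

$$
\sqrt{\nu_i}\lesssim\Lambda_i^a,\qquad \Lambda_i^{1-a}\lesssim\lambda_iQ_i,\qquad \sum_{n=1}^{4Q_i}n^{a-1}+\sum_{n=1}^{\Lambda_i}n^{-1-a}\lesssim\lambda_i. \tag{7}
$$

In case (ii), the second relation holds because $(1-a)/(2a)=1+a$. This equation determines $\alpha$.

Fix a common multiple $K$ of the $\Lambda_i$. For the analysis only, reset $\sigma_{ij}(K):=K$, and redefine $z_{ij}(K)$ and $x_j(K)$ accordingly. This preserves (6) and the monotonicity of $\sigma_{ij}$. It affects neither $y(0),\dots,y(K)$ nor $r_i(k)$ for $k<K$.

For sequences on $[0,K]$, define

$$
\mathcal E(u,v):=\sum_{0\le t<k\le K}\omega_{k-t}\langle u(k)-u(t),v(k)-v(t)\rangle,\qquad \omega_n:=\frac{n^{-a}}{n^2-\frac14}.
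$$

We write $\mathcal E(u):=\mathcal E(u,u)$, and $\mathcal E_J(u)$ for the same sum restricted to $t,k\in J$.

**Lemma 2.**

- (a) If $J=[t,t+n]$, then $\|u(t+n)-u(t)\|^2\le4\,\mathcal E_J(u)\sum_{m=1}^nm^{a-1}$.
- (b) If $\Lambda$ divides $K$ and $b$ is affine on each block $[p\Lambda,(p+1)\Lambda]$, then $|\mathcal E(w,b)|\lesssim\Lambda^{-a}\|w\|_2\|b'\|_2$ for all $w$.

*Proof.* (a) Take $t=0$, and let $\bar u$ be the mean of $u$ on $J$. Telescoping the means over $[0,m]$ gives

$$
u(0)-\bar u=\sum_{m=1}^n\frac1{m(m+1)}\sum_{s<m}(u(s)-u(m)).
$$

By Cauchy–Schwarz, $\|u(0)-\bar u\|^2\le\mathcal E_J(u)\sum_m m^{-4}\cdot m\cdot m^{2+a}$. The same bound holds at the other endpoint.

(b) We may assume that the sequences are scalar. We have $\mathcal E(w,b)=\sum_kw(k)\,\mathcal Db(k)$, where

$$
\mathcal Db(k):=\sum_{t\ne k}\omega_{|k-t|}(b(k)-b(t)).
$$

It suffices to show that $\|\mathcal Db\|_2\lesssim\Lambda^{-a}\|b'\|_2$.

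If $a=0$, then $\omega_n=(n-\frac12)^{-1}-(n+\frac12)^{-1}$, whence

$$
\mathcal Db(k)=\sum_{s=0}^{K-1}\frac{b'(s)}{k-s-\frac12}-\frac{\sum_{s<k}b'(s)}{k+\frac12}+\frac{\sum_{s\ge k}b'(s)}{K-k+\frac12}.
$$

Hilbert's inequality bounds the first term, and the maximal inequality bounds the other two.

If $a=\alpha-1$, let $c_p$ be the slope of $b$ on block $p$. Let $k$ lie in this block, at distance $d$ from its nearest endpoint. The terms with $|t-k|\le d$ cancel in pairs. For every $t$ we have $|b(k)-b(t)|\le3c_p^*|k-t|$. Indeed, the slopes of the adjacent blocks are at most $2c_p^*$ in modulus. If $t$ is $m\ge2$ blocks away, then $|b(k)-b(t)|\le(m+1)\Lambda c_p^*$ and $|k-t|\ge(m-1)\Lambda$.

Therefore $|\mathcal Db(k)|\lesssim c_p^*\sum_{n>d}n\omega_n\lesssim c_p^*(1+d)^{-a}$. Since $2a<1$,

$$
\|\mathcal Db\|_2^2\lesssim\Lambda^{1-2a}\|c^*\|_2^2\lesssim\Lambda^{1-2a}\|c\|_2^2=\Lambda^{-2a}\|b'\|_2^2. \qquad ∎
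$$

Define

$$
X_i:=\sum_{j\in\mathcal N_i}\theta_{ij}\,\mathcal E(x_j)^{1/2},\qquad Z:=\sum_i\sqrt{\lambda_i\beta_iD_i}\;X_i .
$$

The *short blocks* of agent $i$ are the intervals $I_p:=[pQ_i,(p+1)Q_i]$, and its *long blocks* are the intervals $[p\Lambda_i,(p+1)\Lambda_i]$. An *update of $I_p$* is an instant $s\in T_i$ with $s,s+1\in I_p$. Let

$$
J_p:=[(p-1)Q_i,(p+3)Q_i]\cap[0,K],\qquad o_{ip}:=\sum_{j\in\mathcal N_i}\theta_{ij}\operatorname{diam}x_j(J_p).
$$

A pair of distinct instants lies in at most four of the $J_p$. Hence Lemma 2(a), (7) and Minkowski's inequality give

$$
\sum_po_{ip}^2\lesssim\lambda_iX_i^2. \tag{8}
$$

**Lemma 3** (Ascent). $q(y(K))-q(y(0))\ge D-O(Z)$.

*Proof.* Testing the minimum that defines $q_j(z_j(k))$ with $x_j(k+1)$ gives

$$
q_j(z_j(k+1))-q_j(z_j(k))\ge\sum_{i\in\mathcal N_j}\langle g_{ij}(x_j(k+1)),z_{ij}'(k)\rangle .
$$

Summed over $j$ and $k<K$, the left side equals $q(y(K))-q(y(0))$.

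Since $\sigma_{ij}$ is nondecreasing from $0$ to $K$, each increment $y_i'(s)$ with $s<K$ appears on the right exactly once for each $j\in\mathcal N_i$. It is paired with $g_{ij}(x_j(t))$, where $t$ is the first instant with $\sigma_{ij}(t)>s$. If $s$ is an update of $I_p$, then both $t$ and $\tau_{ij}^s$ lie in $J_p$, by (6) and Assumption 2.

By (4), the right side is therefore at least $D-\sum_{i,p}v_{ip}o_{ip}$, where $v_{ip}$ is the sum of $\|y_i'(s)\|$ over the updates of $I_p$. There are at most $B_i$ such updates, so $\sum_pv_{ip}^2\le\beta_iD_i$. We conclude by Cauchy–Schwarz and (8). ∎

The last lemma replaces $y_i$ by a slowly varying sequence that is compatible with the projection. Let $G_i(k):=\sum_{j\in\mathcal N_i}g_{ij}(x_j(k))$.

**Lemma 4** (Smoothing). For each $i$ there are sequences $\bar y_i$ and $w_i$ such that $\bar y_i$ takes values in $\Omega_i$ and is affine on long blocks, $G_i(k)-w_i(k)$ lies in the normal cone of $\Omega_i$ at $\bar y_i(k)$, and

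$$
\|\bar y_i'\|_2^2\lesssim\frac{\beta_iD_i}{Q_i},\qquad \mathcal E(z_{ij}-\bar y_i)\lesssim\lambda_i\beta_iD_i\quad\forall j\in\mathcal N_i, \tag{9}
$$

$$
\|w_i\|_2^2\lesssim Q_i\Big(\frac{\nu_iD_i}{\beta_i}+\lambda_iX_i^2\Big). \tag{10}
$$

*Proof.* We work on one scalar component and drop the indices $i,j$. Set

$$
\bar y(p\Lambda):=\min\{y(k): k\in[0,K],\ |k-p\Lambda|\le\Lambda\}
$$

and interpolate linearly. Set $w(k):=\max\{G(k),0\}$ if the component is an inequality and $\bar y(k)=0$, and $w(k):=G(k)$ otherwise. The normal cone property follows.

*Proof of (9).* Let $V^2$ be the sum, over the short blocks, of the squared total variations of $y$. Adding $V^2$ over the components gives at most $\beta_iD_i$. The corresponding sum over the long blocks is at most $(\Lambda/Q)V^2$.

On long block $p$, both $z$ and $\bar y$ lie between the minimum and the maximum of $y$ over the long blocks $p-2,\dots,p+1$. Hence, with $e:=z-\bar y$,

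$$
\|\bar y'\|_2^2\lesssim V^2/Q,\qquad\|e\|_2^2\lesssim\Lambda^2V^2/Q .
$$

Let $\Sigma_n(u):=\sum_k|u(k+n)-u(k)|^2$, and note that $\Sigma_n(u)^{1/2}$ is subadditive in $n$. In particular, $\Sigma_n(\bar y)\lesssim n^2V^2/Q$.

Since $\sigma$ is monotone, the total variation $U_p$ of $z$ on $I_p\cup I_{p+1}$ is at most that of $y$ on $I_{p-2}\cup\dots\cup I_{p+1}$. For $n\le Q$, the numbers $|z(k+n)-z(k)|$ with $pQ\le k<(p+1)Q$ are at most $U_p$, and their sum is at most $nU_p$. Thus $\Sigma_n(z)\lesssim nV^2$ for $n\le Q$, and by subadditivity $\Sigma_n(z)\lesssim n^2V^2/Q$ for $n>Q$.

We use these bounds for $n\le\Lambda$, and $\Sigma_n(e)\le4\|e\|_2^2$ for $n>\Lambda$. By (7),

$$
\mathcal E(e)=\sum_n\omega_n\Sigma_n(e)\lesssim V^2\Big(\sum_{n\le\Lambda}n^{-1-a}+\frac{\Lambda^{1-a}}Q\Big)\lesssim\lambda V^2 .
$$

*Proof of (10).* Let $k\in I_p$, and let $s$ be an update of $I_p$. We claim that

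$$
|w(k)|\le|y'(s)|/\gamma+|G(k)-r(s)| .
$$

For an equality, this follows from $y'(s)=\gamma r(s)$. For an inequality with $\bar y(k)=0$, it follows from $y'(s)\ge\gamma r(s)$. For an inequality with $\bar y(k)>0$, the sequence $y$ has no zero on the long block containing $I_p$, since otherwise $\bar y$ would vanish on that block. Then $y(s+1)>0$, and again $y'(s)=\gamma r(s)$.

In vector form, $\|w_i(k)\|\le\|y_i'(s)\|/\gamma_i+o_{ip}$. Among the at least $B_i/\nu_i$ updates of $I_p$, choose the one with the smallest $\|y_i'(s)\|$. Squaring, summing over $k$ and using (8) gives (10). ∎

### A. Proof of Theorem 1

By Lemma 1, it suffices to prove (5).

*Cases (ii) and (iii).* Let $X^2:=\sum_j\rho_j\mathcal E(x_j)$. By Cauchy–Schwarz,

$$
X_i^2\le\kappa_i\sum_{j\in\mathcal N_i}\frac{\theta_{ij}}{\vartheta_j}\rho_j\mathcal E(x_j),
$$

so $\sum_iX_i^2/\kappa_i\le X^2$. The step size condition then yields

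$$
Z\le\sqrt{D/C}\;X. \tag{11}
$$

Next, apply (2) to every pair of instants, and sum with the weights $\omega$:

$$
X^2\le-\sum_{i,j}\mathcal E(g_{ij}(x_j),z_{ij})=-\sum_i\mathcal E(G_i,\bar y_i)-\sum_{i,j}\mathcal E(g_{ij}(x_j),z_{ij}-\bar y_i).
$$

The last sum is $O(Z)$, by Cauchy–Schwarz and (9). Normal cones are monotone, so $\mathcal E(G_i-w_i,\bar y_i)\ge0$. Hence Lemma 2(b), (9), (10) and (7) give

$$
-\mathcal E(G_i,\bar y_i)\le|\mathcal E(w_i,\bar y_i)|\lesssim\Lambda_i^{-a}\big(\sqrt{\nu_i}\,D_i+\sqrt{\lambda_i\beta_iD_i}\,X_i\big)\lesssim D_i+\sqrt{\lambda_i\beta_iD_i}\,X_i .
$$

Thus $X^2\lesssim D+Z$. For $C\ge1$, this and (11) imply $X\lesssim\sqrt D$, and then $Z\lesssim D/\sqrt C$. Lemma 3 gives (5) when $C$ is a large enough absolute constant.

*Case (i).* We have $q(y(k+1))-q(y(k))\ge\sum_{i,j}\langle g_{ij}(\hat x_j(y(k+1))),y_i'(k)\rangle$. For $k\in T_i$, by (3) and (6),

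$$
\|\hat x_j(y(k+1))-x_j(\tau_{ij}^k)\|\le\frac1{\rho_j}\sum_{l\in\mathcal N_j}\theta_{lj}\sum_{t=k-Q_i-2Q_l}^{k}\|y_l'(t)\|,
$$

where increments at negative times are zero. The inner sum has at most $4Q_iQ_l$ terms. Summing over $k<K$, and using (4) and Cauchy–Schwarz,

$$
q(y(K))-q(y(0))\ge D-4\sum_j\frac1{\rho_j}\Big(\sum_{i\in\mathcal N_j}\theta_{ij}Q_i\sqrt{\gamma_iD_i}\Big)^2\ge D-4\sum_i\kappa_iQ_i^2\gamma_iD_i .
$$

Hence (5) holds for $C\ge8$. ∎

## V. Counterexamples

We now prove Theorem 2. Each example minimizes half the squared norm of the decision vector, subject to a square invertible linear system. Assumption 1 therefore holds with $\rho_i=1$.

When $g_{ij}$ is constant, we take $\theta_{ij}$ as small as needed. Agents without constraints update at every instant, and their step sizes play no role. Delays that are not specified are zero. The notation is local to each subsection.

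### A. Reordered messages: proof of Theorem 2(i)

Here a slow multiplier reaches two nearly parallel fast constraints with different delays.

Let $\gamma:=1/(7\psi(3))$, $d:=\lfloor Q/3\rfloor$ and $\delta:=32/(\gamma d)$, with $Q$ so large that $\delta<1/32$. Agent $0$ owns $x\in\mathbb R^3$. Its neighbors $1,2,3$ own the rows of $Ax=b$ and use the step sizes in $\Gamma$, where

$$
A:=\begin{pmatrix}1&\delta&0\\1&0&0\\1&1&1\end{pmatrix},\qquad\Gamma:=\operatorname{diag}(\gamma,\gamma,\gamma\delta^2).
$$

Then $\kappa_1,\kappa_2,\kappa_3\le7$.

Agents $1,2,3$ update at the instants $3t+2$. Agents $1$ and $3$ use $x(3t+1)$, while agent $2$ uses $x(3t+2)$. At the instants $k=3t+1$, we set $\tau_{03}^k:=\max\{0,k-3d\}$. This schedule is steady, with $Q_1=Q_2=3$ and $Q_3=Q$.

The sequence $Y(t):=y(3t)$, extended by zero to $t<0$, satisfies

$$
\Gamma^{-1}Y'(t)=-AA^\top Y(t)-b+e_2\,(Y_3(t)-Y_3(t-d)),\qquad t\ge0.
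$$

If $x$ is bounded, so is $Y$, because $x(3t+1)=-A^\top Y(t)$. For every $s>0$, the vector $\hat Y:=\sum_tY(t)(1+s)^{-t}$ then solves $M(s)\hat Y=-(1+1/s)b$, where

$$
M(s):=s\Gamma^{-1}+AA^\top-\eta\,e_2e_3^\top,\qquad\eta:=1-(1+s)^{-d}.
$$

We have $\det M(0)=\delta^2>0$. At $s=\gamma\delta^2$ we have $\eta\ge sd/(1+sd)>16\delta$, and

$$
\det M(s)=\det\begin{pmatrix}1+2\delta^2&1&1+\delta\\1&1+\delta^2&1-\eta\\1+\delta&1&4\end{pmatrix}=8\delta^2-2\delta^3+7\delta^4-\eta(\delta-2\delta^2)<0 .
$$

So $M(s)$ is singular for some $s>0$. If $b$ lies outside its range, then $x$ is unbounded.

Agents $1$ and $2$ obey the rule $\psi$. If $\psi$ is safe, agent $3$ must violate it, which gives $7\psi(Q)>\gamma d^2/1024$. ∎

### B. Irregular clocks: proof of Theorem 2(ii)

Here changes in the update frequencies reverse the sign of a variable with little dissipation. A slow agent reads the variable before the reversal, and its correction arrives afterwards.

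Let $\psi(Q)=cQ^{\tilde\alpha}$. Enlarging a safe function keeps it safe, so we may assume that $c\ge1$ and $1\le\tilde\alpha<\alpha$. For a large integer $h$, set

$$
n:=2^h,\quad r:=n^2h^4,\quad R:=4r+2,\quad m:=\lceil7\psi(R)/n^2\rceil,\quad\gamma:=\frac1{mn^2},\quad Q:=nmR .
$$

*The problem.* Take a complete binary tree with leaves $1,\dots,n$, from left to right. Each vertex is an agent with a scalar variable. Each edge is an agent, adjacent to its two endpoints, that constrains their difference to be zero and uses the step $\gamma$. One more agent $*$ is adjacent to the root and imposes $e^\top x=1$, where $e$ is the unit vector of the root. All the constraint owners have $\kappa_i\le7$.

Let $E$ be the edge-vertex incidence matrix, $P_\ell$ the path from the root to leaf $\ell$, and $L_\ell$ the Laplacian of that path. The matrices $U:=I-\gamma E^\top E$ and $U_\ell:=I-\gamma L_\ell$ are symmetric, stochastic and positive semidefinite.

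*The schedule.* A *round* is a pair of instants $2t,2t+1$, and the constraint owners update only at odd instants. *Slot* $\ell$ repeats the following pattern $m$ times: the edges of $P_\ell$ update for $r$ rounds, all the edges update for one round, and the edges of $P_\ell$ update for $r$ more rounds. Thus every edge agent has $Q_i=R$ and obeys the rule $\psi$.

A *sweep* consists of $n$ slots and lasts $Q$ instants. The sweeps use the orders $1,\dots,n$ and $n,\dots,1$ alternately. During sweep $t\ge0$, the root uses $y_*(tQ)$, and agent $*$ updates in every round using $x(tQ+1)$. This schedule is ordered, with $Q_*=Q$.

Let $\Pi_\ell:=(U_\ell^rUU_\ell^r)^m$ and $\Psi:=\Pi_n\cdots\Pi_1$, and let $J$ be the left-right reflection of the tree. Each $\Pi_\ell$ is symmetric, and $J\Pi_\ell J=\Pi_{n+1-\ell}$. Hence $J\Psi J=\Psi^\top$, and $J\Psi$ is symmetric with norm at most one. With $\beta:=\gamma_*Q/2$, the vectors $u(t):=J^tx(tQ+1)$ satisfy

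$$
u(t+1)=(J\Psi-\beta ee^\top)u(t)+\beta e,\qquad u(0)=0. \tag{12}
$$

*A test vector.* Define $v^\ell$ by assigning to each vertex the value $\tilde\ell-(n+1)/2$, where $\tilde\ell$ is the index closest to $\ell$ among the leaves of its subtree. Then $Jv^1=-v^n$ and $U_\ell v^\ell=v^\ell$. The difference $v^{\ell+1}-v^\ell$ is the indicator of the vertices in $P_\ell\cap P_{\ell+1}$. Moreover,

$$
\|Ev^\ell\|^2\le\sum_{d=1}^h2^d(n2^{-d})^2\le n^2 .
$$

Apply the factors $U_\ell$ and $U$ of $\Psi$ to $v^1$, one at a time. We claim that every iterate $\xi$ in slot $\ell$ satisfies

$$
\|\xi-v^\ell\|_\infty\lesssim h,\qquad\text{and hence}\qquad\|E\xi\|\lesssim n. \tag{13}
$$

First, replace each $\Pi_\ell$ by exact averaging on the $h+1$ vertices of $P_\ell$. After slot $\ell$, the entries of $v^\ell-\xi$ lie in $[0,h]$ and vanish at the leaves not yet visited. This follows by induction: on $P_{\ell+1}$, the entries of $v^{\ell+1}-\xi$ lie in $[0,h+1]$ and one of them is zero, so their average is at most $h$.

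Second, use $U_\ell^{m(2r+1)}$ instead of exact averaging. The spectral gap of the path is at least $h^{-2}$, and $\gamma m(2r+1)\ge2h^4$. The two operators therefore differ by at most $\exp(-2h^2)$ in norm, and the accumulated error is at most $n\exp(-2h^2)\|v^1\|\le1$. Since $U_\ell$ is stochastic and fixes $v^\ell$, this second sequence satisfies (13) throughout each slot.

Third, restore the $mn$ factors $U$. Along the second sequence, $\|(U-U_\ell)\xi\|\lesssim\gamma\|E\xi\|\lesssim\gamma n$. All the factors have norm at most one, so the iterates change by $O(\gamma mn^2)=O(1)$. This proves (13).

*Instability.* Let $\xi^0:=v^1$ and $\xi^\ell:=\Pi_\ell\xi^{\ell-1}$. Then

$$
\langle v^1,(I+J\Psi)v^1\rangle=\langle v^1,\xi^0\rangle-\langle v^n,\xi^n\rangle=-\sum_{\ell=1}^n\langle v^\ell,\xi^\ell-\xi^{\ell-1}\rangle-\sum_{\ell=1}^{n-1}\langle v^{\ell+1}-v^\ell,\xi^\ell\rangle .
$$

Only the factors $U$ contribute to the first sum. Each contributes at most $\gamma|\langle Ev^\ell,E\xi\rangle|\lesssim\gamma n^2$, so this sum is $O(n)$. In the second sum, replacing $\xi^\ell$ by $(v^\ell+v^{\ell+1})/2$ costs $O(h^2)$ per term. The result telescopes to $(\|v^n\|^2-\|v^1\|^2)/2=0$.

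The quadratic form is therefore $O(nh^2)$, whereas $(e^\top v^1)^2=(n-1)^2/4$. For $\beta:=h^3/n$ and large $h$, the symmetric matrix in (12) has an eigenvalue smaller than $-1$. A corresponding eigenvector is not orthogonal to $e$, because $\|J\Psi\|\le1$. Projecting (12) on it shows that $u$ is unbounded.

Finally,

$$
Q=n^{2\tilde\alpha+1+o(1)},\qquad\gamma_*^{-1}=\frac Q{2\beta}=n^{2\tilde\alpha+2+o(1)} .
$$

Since $\tilde\alpha<\alpha$, we have $\tilde\alpha(2\tilde\alpha+1)<2\tilde\alpha+2$. Thus $\gamma_*^{-1}\ge7\psi(Q)$ for large $h$. Every agent obeys the rule, and yet the algorithm diverges. ∎

### C. Time-varying delays: proof of Theorem 2(iii)

Here staggered transmissions truncate a bounded matrix to a triangle.

For large $Q$, let $n:=\lfloor Q^{1/4}\rfloor$, $L:=\lfloor Q/(2n)\rfloor$ and $R:=nL$. Define

$$
P:=\frac12I+\frac18\Big[\frac1{l+j-n+\frac12}\Big]_{l,j=0}^{n-1}.
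$$

By Hilbert's inequality, $0\prec P\prec I$. Let $V:=(I-P)^{1/2}$.

*The problem.* Agents $0,\dots,n-1$ own the entries of $x\in\mathbb R^n$. Each agent $j$ has a private neighbor, its *leaf*, which imposes $x_j=b_j$ and uses the step $\beta/R$, where $\beta:=64/\ln n$. A *hub* is adjacent to the agents $0,\dots,n-1$. It owns $u\in\mathbb R^n$ and imposes $\frac1n(Vx+P^{1/2}u)=0$. The hub and the leaves have $\kappa_i\le2$.

All the agents update at every instant. The links of the hub have no delay, so its bound is $1$. It uses the step $\gamma:=\min\{1,1/(2\psi(1))\}$, which obeys the rule.

*The step response.* Suppose that the leaf multipliers used by the agents $0,\dots,n-1$ jump from zero to a vector $z$ at time $0$. Substitution in Algorithm 1 shows that the multiplier of the hub is $n(\chi_k-1)Vz$, where

$$
\chi_0=\chi_1=1,\qquad\chi_{k+1}=\chi_k-\mu\chi_{k-1},\qquad\mu:=\gamma/n^2\le1/4 .
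$$

Consequently $x(k)=-S(k)z$, where $S(k):=P+\chi_{k-1}(I-P)$ for $k\ge1$ and $S(k):=0$ for $k\le0$.

By induction, $\chi_{k+1}\ge\chi_k/2>0$, and so $\chi_k\le(1-\mu)^{k-1}$. For large $Q$ and all $k\ge L$, the entries of $S(k)-P$ are thus at most $1/n$ in modulus.

*The schedule.* Let $Y(t)$ collect the leaf multipliers at time $tR$. Agent $j$ switches to $Y_j(t)$ at time $tR+jL$, and uses $Y_j(0)=0$ initially. Leaf $l$ uses $x_l(\max\{0,tR-lL\})$ at the instants $tR\le k<(t+1)R$. This schedule is ordered and steady, and the leaves admit the bound $Q\ge2R$.

By superposition, the increments $\Delta(t):=Y(t)-Y(t-1)$, set to zero for $t\le0$, satisfy

$$
\Delta(t+1)=-\beta\sum_{m\ge1}S_m\Delta(t-m)-\beta b,\qquad(S_m)_{lj}:=S_{lj}\big((mn-l-j)L\big).
$$

If $x$ is bounded, so is $\Delta$. For every $\zeta\in(0,1)$, we then have

$$
M(\zeta)\sum_t\zeta^t\Delta(t)=-\frac b{1-\zeta},\qquad M(\zeta):=\frac1{\beta\zeta}I+\sum_{m\ge1}\zeta^mS_m .
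$$

*Instability.* The matrix $M(\zeta)$ is symmetric, and positive definite for small $\zeta$. For a matrix $W$, write $\langle W\rangle:=\frac1n\sum_{l,j}W_{lj}$. For $m\ge2$, the entries of $S_m$ are within $1/n$ of those of $P$, so $\langle S_m\rangle\le2$. The entries of $S_1$ are within $1/n$ of those of $P$ for $l+j<n$, and vanish otherwise. Hence

$$
\langle S_1\rangle\le\frac32-\frac1{8n}\sum_{d=1}^n\frac{n+1-d}d\le2-\frac{\ln n}8 .
$$

It follows that $\langle M(\frac12)\rangle\le2-\frac1{32}\ln n$, which is negative for large $Q$. So $M(\zeta)$ is singular for some $\zeta\in(0,\frac12)$, and $x$ is unbounded when $b$ lies outside its range.

If $\psi$ is safe, the leaves must violate the rule. This gives

$$
2\psi(Q)>R/\beta=(1+o(1))\,\frac{Q\ln Q}{512}. \qquad ∎
$$

## VI. Conclusion

In the asynchronous dual ascent, each agent can choose a constant step size from its own delay bound, but the dependence must be superlinear. Discarding overtaken messages lowers the required exponent from $2$ to $(1+\sqrt{17})/4$, and steady clocks reduce the excess over linear growth to a logarithm. We have not optimized the absolute constant. For ordered messages with irregular clocks, our bounds determine the exponent but leave a subpolynomial factor open. The last two counterexamples grow with the delay, so better rules may exist for networks of a given size.
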